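\documentclass{article}

\usepackage[paper=a4paper,left=3cm,right=3cm,top=4cm,bottom=4cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\SET}[1]{\{#1\}}
\newcommand{\WHERE}{\,\colon\,}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Improve}{\textsc{Improve}}
\newcommand{\Push}{\textsc{Push}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Finding Short Paths on Totally Unimodular Polyhedra\\by a Deterministic Simplex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
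We give a deterministic pivot rule with which the simplex method solves $\max \SET{ c^\T x \WHERE Ax \leq b }$ in strongly polynomial time whenever $A \in \ZZ^{m \times n}$ is totally unimodular. The vectors~$b$ and~$c$ are arbitrary, and the method may start at any feasible basis. It never decreases the objective, and it stops after $O(m^{23} n^8 \log (2n))$ pivots, degenerate ones included, however ties in the ratio test are broken. The rule keeps information between pivots and solves auxiliary linear programs with data in $\SET{0, \pm 1}$.

In particular, a path of polynomial length between two given vertices of a totally unimodular polyhedron can be computed in deterministic polynomial time. The earlier polynomial algorithms for this class, among them the shadow vertex algorithm of Brunsch and R\"oglin~\cite{BR13}, are randomized. Deterministic rules were known for network flow problems and their duals.
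\end{abstract}

\section{Introduction}

Let $A = [a_1, \ldots, a_m]^\T \in \ZZ^{m \times n}$ be a matrix of rank~$n$ that is \emph{totally unimodular}, which means that each of its square submatrices has determinant~$0$ or~$\pm 1$. Let $b \in \RR^m$ and $P = \SET{ x \in \RR^n \WHERE Ax \leq b }$. We want to walk along the edges of~$P$ from a given vertex~$x_1$ to a given vertex~$x_2$ or, more generally, to a vertex that maximizes a given linear function. Randomized algorithms find such walks in polynomial time. In this paper we show that the randomness is not needed.

\paragraph{Related work}
Dyer and Frieze~\cite{DF94} proved in 1994 that the diameter of~$P$ is polynomially bounded. Their proof analyzes a random walk and yields a randomized simplex algorithm. Bonifas et al.~\cite{BDEHN14} obtained a much smaller bound by a non-constructive volume argument. Brunsch and R\"oglin~\cite{BR13} then studied how to \emph{compute} a short path between two given vertices. They showed that the shadow vertex rule with two random objectives produces a path of expected length $O(mn^2/\delta^2)$, where~$\delta$ is a flatness parameter of~$A$. For totally unimodular matrices this is $O(mn^4)$. Randomized simplex algorithms for optimization with a running time polynomial in $m$, $n$, and $1/\delta$ were given by Eisenbrand and Vempala~\cite{EV17}, by Brunsch, Gro{\ss}wendt, and R\"oglin~\cite{BGR15}, and by Dadush and H\"ahnle~\cite{DH16}. The last of these papers also constructs paths of expected length $O(n^3 \log n)$ in the totally unimodular case. All of these algorithms rely on random objective functions. For the related task of isolating a vertex of a $0/1$ polytope with totally unimodular faces, Gurjar, Thierauf, and Vishnoi~\cite{GTV21} replace the random objective by a deterministic family of quasi-polynomial size.

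Deterministic polynomial pivot rules are known for networks. Goldfarb and Hao~\cite{GH90} gave one for the maximum flow problem. For minimum-cost flows, Tarjan~\cite{Tarjan91} gave a rule that may worsen the objective, Orlin, Plotkin, and Tardos~\cite{OPT93} gave dual simplex rules, and Orlin~\cite{Orlin97} gave a primal simplex rule. These rules work with spanning trees and do not apply to arbitrary totally unimodular matrices.

Tardos~\cite{Tardos86} solves all totally unimodular linear programs in deterministic strongly polynomial time, but not by a walk on~$P$. Her method can be combined with the simplex method~\cite{MSD15}. The pivots then take place in auxiliary programs, which are assumed to be non-degenerate. The bounds of Kitahara and Mizuno~\cite{KM13} depend on the magnitude of~$b$. Recently, Sanit\`a~\cite{Sanita26} constructed polynomial pivot sequences towards a given target vertex of a $0/1$ polytope. To our knowledge, no deterministic polynomial-time algorithm was known that connects two given vertices of an arbitrary totally unimodular polyhedron by any path at all.

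\paragraph{Our contribution}
We construct a pivot rule for the ordinary primal simplex method, which is recalled in Section~\ref{sec:simplex}. Each pivot releases a constraint whose multiplier with respect to the true objective is negative, and the right-hand side is never perturbed.

\begin{theorem}
\label{thm:main}
There is a deterministic pivot rule with the following property. Let $A \in \ZZ^{m \times n}$ be totally unimodular and of rank~$n$, let $b \in \RR^m$ and $c \in \RR^n$, and let a feasible basis be given. Then the simplex method for $\max \SET{ c^\T x \WHERE Ax \leq b }$ reaches an optimal basis or an improving unbounded edge after $O(m^{23} n^8 \log (2n))$ pivots, however ties in the ratio test are broken. The total running time is strongly polynomial.
\end{theorem}

If~$c$ is the sum of~$n$ linearly independent rows that are tight at~$x_2$, then~$x_2$ is the unique optimum. This solves the problem of Brunsch and R\"oglin for totally unimodular matrices without randomness.

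\begin{corollary}
\label{cor:path}
Let~$A$ be totally unimodular and let $b \in \RR^m$. Given vertices~$x_1$ and~$x_2$ of~$P$, a path from~$x_1$ to~$x_2$ with $O(m^{23} n^8 \log (2n))$ edges can be computed deterministically in strongly polynomial time.
\end{corollary}

If a totally unimodular program in standard form is written in terms of its non-basic variables, then it takes the form of Theorem~\ref{thm:main}, and the pivots are the same. Its dual has this form as well. Hence the network results~\cite{Orlin97,OPT93} extend as follows, with a larger polynomial.

\begin{corollary}
\label{cor:standard}
For linear programs in standard form with a totally unimodular constraint matrix, the primal and the dual simplex method both have deterministic pivot rules with strongly polynomial running time. They may start at any primal feasible or dual feasible basis, respectively.
\end{corollary}

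Let us state the limits of these results. The exponents are far larger than those of the randomized algorithms, and we have not tried to optimize them. The rule depends on the history of the walk. It solves auxiliary linear programs with data in $\SET{0, \pm 1}$, in which neither~$b$ nor~$c$ occurs. Finally, the proof uses Seymour's decomposition theorem~\cite{Seymour80}, so it does not derandomize the bound of~\cite{BR13} for general~$\delta$.

Several ingredients are adapted from earlier work. The outer loop combines the shadow vertex rule with scaling and with a fixing argument in the style of Tardos~\cite{Tardos86}. Lemma~\ref{lemma:push} uses the shortest augmenting path argument of Edmonds and Karp~\cite{EK72}, whose extension to totally unimodular matrices is known (see~\cite{DHL15}). Guiding pivots by a feasible direction is an idea that also appears in~\cite{KS24,Sanita26}. The two graph strategies of Lemma~\ref{lemma:basic} are variants of rules from~\cite{GH90} and~\cite{OPT93}. Theorem~\ref{thm:star} is a variant of the star decomposition of Aprile and Fiorini~\cite{AF22}. The new part is a game in which an opponent controls the ratio test, together with a way to combine strategies for this game across Seymour's decomposition at only polynomial cost.

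\paragraph{Organization of the paper}
Section~\ref{sec:algo} presents the pivot rule and the game, and Section~\ref{sec:degeneracy} deals with degeneracy. The ideas of the proof are sketched in Section~\ref{sec:outline}. Section~\ref{sec:basic} solves the game on the building blocks of the decomposition. Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}. The decomposition itself is derived in Section~\ref{sec:matroid}.

\section{The Deterministic Simplex Algorithm}
\label{sec:algo}

We write $[m] = \SET{1, \ldots, m}$, $D+i = D \cup \SET{i}$, and $D-j = D \setminus \SET{j}$. The restriction of a vector~$z$ to an index set~$D$ is~$z_D$. The column of a matrix~$M$ with index~$j$ is~$M_j$, and~$M_X$ is the submatrix of the columns with index in~$X$. When~$M$ is clear from the context, $\spn(X)$ is the span of these columns, and we call~$X$ \emph{independent} if they are linearly independent. We often use the following consequence of Cramer's rule. If a column of a totally unimodular matrix is a linear combination of linearly independent columns, then the coefficients lie in $\SET{0, \pm 1}$. The same holds for rows.

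\subsection{Simplex Method and Shadow Vertex Rule}
\label{sec:simplex}

A \emph{basis} is a set $B \subseteq [m]$ that indexes~$n$ linearly independent rows of~$A$. It is \emph{feasible} if the point at which these constraints are tight lies in~$P$. The vector $\lambda^B(c) \in \RR^m$ of \emph{multipliers} of an objective~$c$ vanishes outside~$B$ and satisfies $c = \sum_j \lambda_j^B(c) a_j$. A feasible basis is \emph{optimal} for~$c$ if $\lambda^B(c) \geq 0$.

To \emph{release} $j \in B$ means to move in the direction~$y$ with $a_j^\T y = -1$ and $a_l^\T y = 0$ for $l \in B-j$. The slacks change at the rates $z = -Ay \in \SET{0, \pm 1}^m$, and the objective changes at the rate $c^\T y = -\lambda^B_j(c)$. If $z \geq 0$, then the edge is unbounded and the method stops. Otherwise the ratio test returns a constraint~$i$ with $z_i < 0$ that becomes tight first, and $B-j+i$ is the next basis. This step is a \emph{pivot}. The simplex method allows only pivots with $c^\T y > 0$.

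The shadow vertex rule moves the objective along a line segment and pivots whenever this is necessary to keep the basis optimal. For a generic segment, one multiplier vanishes at a time, and this determines the pivots. Our segments will be far from generic.

\subsection{The Exchange Game}

A subspace $W \subseteq \RR^E$ is \emph{regular} if it is the kernel of a totally unimodular matrix or, equivalently, the column space of one (see~\cite[Chapter~19]{Schrijver86}). For $Z \subseteq E$ let $W_Z = \SET{ z \in W \WHERE z_Z = 0 }$. For $w \in W_Z$ let $W[Z,w]$ be the projection of~$W_Z$ onto the coordinates~$j$ with $w_j \geq 0$. We say that the other coordinates are \emph{forgotten}. Both~$W_Z$ and $W[Z,w]$ are regular if~$W$ is. A set $B \subseteq E$ is a \emph{coordinate basis} of~$W$ if the functionals $z \mapsto z_j$, $j \in B$, form a basis of the dual space of~$W$.

\begin{definition}
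\label{def:game}
A \emph{game} $(W,e)$ consists of a regular space $W \subseteq \RR^E$ and a coordinate $e \in E$, given together with a \emph{witness}, that is, a vector $w \in W$ with $w \geq 0$ and $w_e = 1$. Its \emph{size} is $|E|-1$. A \emph{position} is a set $D \subseteq E-e$ such that $D+e$ is a coordinate basis. By $g(D)$ we denote the unique vector $g \in W$ with $g_D = 0$ and $g_e = 1$.

Play starts at an arbitrary position. A \emph{turn} at position~$D$ goes as follows. If $g(D) \geq 0$, then the game ends. Otherwise the opponent names a coordinate~$i$ with $g(D)_i < 0$, and the player chooses the next position among the subsets of $D+i$.
\end{definition}

If $W = \ker M$, then~$D$ is a position if and only if the columns outside $D+e$ form a basis of the column space of~$M$. In particular, $g(D) \in \SET{0, \pm 1}^E$. The following theorem is the main step of our analysis.

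\begin{theorem}
\label{thm:game}
The player has a deterministic strategy that ends every game of size $s \geq 1$ within $s^{22}$ turns, from every starting position and against every opponent. The strategy runs in polynomial time.
\end{theorem}

A game of size~$0$ ends in its first turn.

\subsection{Our Algorithm}

The pivot rule is given as Algorithm~\ref{alg:main}. The letter~$B$ always denotes the current basis, and $W = \SET{ -Ay \WHERE y \in \RR^n }$ is the regular space of slack changes. The whole algorithm stops as soon as a pivot meets an unbounded edge.

The main loop follows the shadow vertex rule for a rounded objective. Ties are resolved by $\Improve(h,F)$, which maximizes~$h^\T x$ while keeping the constraints in~$F$ in the basis. It calls $\Push(e,F)$, which maximizes the slack of constraint~$e$ under the same kind of restriction.

\begin{algorithm}[th]
\caption{Deterministic Simplex Algorithm}
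\label{alg:main}
\begin{algorithmic}[1]
\WHILE{$\lambda := \lambda^B(c)$ has a negative entry}
  \STATE Set $\Delta = \max_j (-\lambda_j)$, $\e = \Delta/(6n^2)$, and $h = -\sum_{j \in B} a_j$.
  \STATE For $j \in B$ set $\rho_j = 0$ if $\lambda_j \geq 2n\Delta$. Otherwise choose $\rho_j \in [0,\e)$ with $\lambda_j - \rho_j \in \e\ZZ$.
  \STATE Set $r = \sum_{j \in B} \rho_j a_j$, define $c_\theta = c - r - (\Delta - \theta) h$, and set $\theta = 0$.
  \WHILE{$\theta < \Delta - 2n\e$}
    \STATE Call $\Improve(h, \SET{ j \WHERE \lambda_j^B(c_\theta) > 0 })$.
    \STATE Raise~$\theta$ to the largest value up to $\Delta - 2n\e$ for which~$B$ is optimal for~$c_\theta$.
  \ENDWHILE
\ENDWHILE
\end{algorithmic}
\medskip
$\Improve(h,F)$:
\begin{algorithmic}[1]
\STATE Set $G = B$.
\WHILE{$G \neq F$}
  \STATE Remove an element $e \notin F$ from~$G$ and set $k = \max \SET{0, -\lambda_e^B(h)}$.
  \STATE For $l = k, k-1, \ldots, 1$ call $\Push(e, G \cup \SET{ j \WHERE \lambda_j^B(h + l a_e) > 0 })$.
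\ENDWHILE
\end{algorithmic}
\medskip
$\Push(e,F)$:
\begin{algorithmic}[1]
\WHILE{there is a vector $w \in W_F$ with $w_B \geq 0$ and $w_e = 1$}
  \STATE Choose such a vector~$w$ that minimizes $\|w\|_1$ and set $Z = \SET{ j \in B \WHERE w_j = 0 }$.
  \STATE Pivot according to the game $(W[Z,w], e)$ until a constraint~$i$ with $w_i < 0$ enters~$B$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We call an iteration of the main loop a \emph{phase} and an iteration of \Push{} a \emph{stage}. It remains to say how a stage turns the game into pivots. The projection of~$w$ is a witness, and $B \setminus Z$ is a coordinate basis of $W[Z,w]$. We start at any position $D \subseteq B \setminus Z$ and follow the strategy of Theorem~\ref{thm:game}. In a turn, let~$j$ be the only element of $B \setminus (Z \cup D)$. Up to sign, $g(D)$ is the projection of the vector of slack changes for releasing~$j$.
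\begin{itemize}
\item If $g(D)_j = -1$, then we do not pivot and let the opponent name~$j$.
\item If $g(D)_j = 1$, then we release~$j$. Let~$i$ be the entering constraint. If $w_i < 0$, the stage ends. Otherwise we let the opponent name~$i$.
\end{itemize}
In both cases the next position is again contained in $B \setminus Z$. If $g(D) \geq 0$, then the second case applies and only a forgotten constraint can enter. Hence a stage has at most as many pivots as the game has turns. Each of them keeps $Z \supseteq F$ in the basis and has $a_e^\T y = -1$.

\section{Degeneracy}
\label{sec:degeneracy}

We make no assumption of non-degeneracy. The vector~$b$ enters Algorithm~\ref{alg:main} only through the ratio test, and our bound on the number of pivots uses only that the entering constraint satisfies $z_i < 0$. So the bound includes degenerate pivots and holds for every way of breaking ties. No separate rule against cycling is required.

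A pivot either stays at the same vertex or traverses an edge of~$P$ and increases~$c^\T x$. Omitting the pivots of the first kind leaves a path on~$P$ along which the objective strictly increases. This is the path of Corollary~\ref{cor:path}.

\section{Outline of the Analysis}
\label{sec:outline}

The randomized analyses perturb the objective in order to keep the breakpoints of the shadow path apart. We round the objective instead. Then a phase has only polynomially many breakpoints, but each of them is an optimization problem on a face that may have high dimension. The procedures \Improve{} and \Push{} reduce this problem to polynomially many games, so everything depends on Theorem~\ref{thm:game}.

By Seymour's theorem, a regular space is glued together from circulation spaces of graphs, tension spaces of graphs, and copies of one space of dimension five. Two parts interact through an interface of dimension at most two. On each building block the game has a simple strategy. The obvious recursion would solve an inner part once for each pivot of the outer part. It multiplies the numbers of pivots, which does not give a polynomial bound.

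We avoid this in two steps. First, we use the witness to restrict each interface to a single ray. The outer part then sees an inner part as one coordinate. Whenever the outer strategy wants to decrease this coordinate, we act as its opponent and name the coordinate at once. So no inner part is ever asked to move backwards, every part plays its game only once, and the numbers of turns \emph{add up}. This is why the opponent must be allowed to name coordinates that no ratio test would return.

The combined moves are not moves along edges. With~$K$ inner parts they run through faces of dimension up to $2K+1$. In the second step we simulate each combined move by a game on such a face. These faces turn out to be building blocks again, so the simulation costs a factor of $O(K^2)$. If many inner parts are split off together, then they are small, and the recursion can afford this factor. Splitting the parts off in groups of similar size gives Theorem~\ref{thm:game}.

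\section{Basic Spaces and Stars}
\label{sec:basic}

The \emph{circulation space} of a directed graph consists of all real flows on its arcs that satisfy flow conservation at every node. Its \emph{tension space} consists of all vectors $(\pi(v) - \pi(u))_{(u,v)}$, indexed by the arcs, where~$\pi$ is a real function on the nodes. Loops and parallel arcs are allowed. We may assume that the graph is connected, since identifying two nodes from different components changes neither space.

\begin{definition}
A regular space is \emph{basic} if it is a circulation space, a tension space, or of dimension at most five.
\end{definition}

Forgetting a coordinate contracts an arc in the first case and deletes one in the second. So it leaves a basic space basic.

\begin{lemma}
\label{lemma:basic}
If~$W$ is basic and of dimension~$d$, then the player can end the game $(W,e)$ within $6d^2$ turns.
\end{lemma}

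\begin{proof}
\emph{Circulation spaces.} We forget all coordinates that vanish on~$W$. Of several coordinates that agree on~$W$ we keep only one, and we keep~$e$. This does not affect the game. At most two coordinates remain in each class of coordinates that agree up to sign. There are at most~$3d$ such classes. Indeed, contracting all but one arc of each class leaves a connected graph without cuts of one or two arcs. It has a single node or minimum degree at least three, and it has $d-1$ more arcs than nodes. Hence we may assume $|E| \leq 6d$.

Let $e = (v_1, v_0)$. The witness yields a directed path~$\Pi$ from~$v_0$ to~$v_1$. We number the arcs such that those of~$\Pi$ come first, in their order on~$\Pi$. At a position~$D$ the arcs outside $D+e$ form a spanning tree. The opponent names an arc~$i$ that the tree path from~$v_0$ to~$v_1$ traverses backwards. Deleting~$i$ splits the tree, and the tail of~$i$ lies in the component of~$v_1$. Let~$j$ be the first arc of~$\Pi$ whose head lies in this component. Then $j \in D$, and the player moves to the position $D+i-j$. If~$i$ lies on~$\Pi$, then~$j$ precedes it. So~$j$ has a smaller number than~$i$ in any case. The sum of the numbers of the $d-1$ arcs in~$D$ therefore grows with every move, and there are at most $6d(d-1)+1$ turns.

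\emph{Tension spaces.} The graph has $d+1$ nodes. Let $e = (v_0, v_1)$. A position~$D$ is a spanning forest with two components that separates~$v_0$ from~$v_1$. The vector $g(D)$ is the tension of the indicator function of the component~$H$ of~$v_1$. So the opponent names an arc $i = (u,v)$ with $u \in H$ and $v \notin H$, and $D+i$ is a spanning tree. Because of the witness, the tree path from~$v_0$ to~$v_1$ contains a forward arc. The player removes the first one.

Call a node \emph{settled} if~$D$ contains a directed path from it to~$v_0$. The removed arc points away from~$v_0$, so settled nodes stay settled. If~$v$ is settled, then the removed arc lies beyond~$u$, and~$u$ becomes settled. Otherwise the removed arc lies between~$v_0$ and~$v$, and~$H$ grows. Thus the pair formed by the number of settled nodes and~$|H|$ increases lexicographically. Both numbers lie in~$[d]$, so there are at most~$d^2$ turns.

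\emph{Dimension at most five.} The player uses the ratio test of the dual simplex method. Let $D_0 = \SET{j_1, \ldots, j_{d-1}}$ be the starting position and let $\varphi(z) = \sum_l 2^l z_{j_l}$. At a position~$D$ with $g = g(D)$ we can write
\[
  \varphi(z) = \varphi(g) + \sum_{j \in D} \mu_j z_j \qquad \text{for all $z \in W$ with $z_e = 1$.}
\]
Each~$\mu_j$ is the value of~$\varphi$ at a non-zero vector in $W \cap \SET{0,\pm 1}^E$ that vanishes at~$e$. This vector does not vanish on~$D_0$, so $\mu_j \neq 0$. We maintain $\mu > 0$, which holds at~$D_0$. If the opponent names~$i$, write $z_i = g_i + \sum_{j \in D} \alpha_j z_j$ in the same way. Inserting the witness shows that some~$\alpha_j$ is positive. Among these~$j$ the player picks one that minimizes $\mu_j/\alpha_j$ and moves to $D+i-j$. The new coefficients~$\mu$ are non-negative, hence positive, and $\varphi(g)$ increases by $-g_i \mu_j/\alpha_j > 0$. So no vector~$g$ occurs twice. As~$g$ is determined by its entries on~$D_0$, there are at most $3^{d-1} \leq 6d^2$ turns.
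\end{proof}

Next we describe the form in which we use Seymour's theorem. A \emph{triangle} of a matrix is a minimal dependent set of three columns.

\begin{definition}
\label{def:star}
A \emph{star} for a regular space $W \subseteq \RR^E$ consists of a totally unimodular matrix~$M$ whose columns are indexed by the disjoint union of~$E$ and a set~$C$, the \emph{core}, a partition of~$E$ into non-empty \emph{blocks}~$X_i$, and an \emph{attachment} $T_i \subseteq C$ for each block. Each attachment is empty, a single non-zero column, or a triangle. We require $W = \ker M_E$ and
\begin{equation}
\label{eq:interface}
  \sum_{j \in X_i} z_j M_j \in \spn(T_i) \qquad \text{for all $z \in W$ and all~$i$.}
\end{equation}
Moreover, one of the following must hold.
\begin{enumerate}
\item[(a)] $\ker M_C$ is a circulation space.
\item[(b)] $\ker M_C$ is the tension space of a graph in which each attachment~$T_i$ of size three is the set of arcs at a node~$\nu_i$ of degree three. These nodes are distinct for distinct~$i$.
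\item[(c)] $\ker M_C$ has dimension at most five, and the attachments are pairwise disjoint.
\end{enumerate}
\end{definition}

Theorem~\ref{thm:star} in Section~\ref{sec:matroid} shows that every regular space has a star with small blocks.

\begin{lemma}
\label{lemma:star}
Every star has the following properties.
\begin{enumerate}
\item \label{star:modular} For every $Y \subseteq E$ and every~$i$, the space $\spn(Y) \cap \spn(T_i)$ is spanned by the columns of~$T_i$ that lie in $\spn(Y)$.
\item \label{star:basic} If $Z \subseteq E$ and $X_i \setminus Z$ is independent for every~$i$, then~$W_Z$ is basic.
\end{enumerate}
\end{lemma}

\begin{proof}
Since~$M$ is totally unimodular, each set of columns has the same rank over~$\RR$ as over~$\FF_2$. The dimension of an intersection of two spans and membership of a column in a span are determined by ranks. So it suffices to check Claim~\ref{star:modular} over~$\FF_2$. There it is clear, because every non-zero vector of $\spn(T_i)$ is a column of~$T_i$.

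For Claim~\ref{star:basic} let~$T_i'$ be the set of all $t \in T_i$ with $M_t \in \spn(X_i \setminus Z)$. It has zero, one, or three elements. For $t \in T_i'$ write $M_t = \sum_{j \in X_i} \alpha_{jt} M_j$ with $\alpha_{jt} \in \SET{0, \pm 1}$ and $\alpha_{jt} = 0$ for $j \in Z$. Let~$\Xi$ be the space of all vectors $\xi = (\xi_{it})$, indexed by the pairs with $t \in T_i'$, that satisfy $\sum_{i,t} \xi_{it} M_t = 0$. By~\eqref{eq:interface}, Claim~\ref{star:modular}, and the independence of the sets $X_i \setminus Z$, the space~$W_Z$ is the image of~$\Xi$ under the map
\[
  z_j = \sum_{t \in T_i'} \alpha_{jt} \xi_{it} \qquad (j \in X_i).
\]
If $|T_i'| \leq 1$, then~$z_j$ is zero or $\pm \xi_{it}$. If $|T_i'| = 3$, choose signs $\sigma_t = \pm 1$ with $\sum_{t \in T_i} \sigma_t M_t = 0$. Then $\sum_t \sigma_t \alpha_{jt} = 0$, so $(\sigma_t \alpha_{jt})_t$ is zero or a permutation of $(1,-1,0)$. Hence~$z_j$ is zero or a difference
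\begin{equation}
\label{eq:difference}
  \sigma_t \xi_{it} - \sigma_{t'} \xi_{it'} \qquad (t, t' \in T_i).
\end{equation}

In case~(a), $\Xi$ is the circulation space of the graph that has one copy of arc~$t$ for each pair $(i,t)$. If $|T_i'| = 3$, then the three copies for~$i$ form a cycle, and~$\sigma$ orients it cyclically. Up to sign, the differences~\eqref{eq:difference} are the net flows that these copies deliver to the three nodes of the cycle. These net flows can be any three numbers with sum zero. We replace the three copies by a new node with an arc to each of the three nodes, and let the new arcs carry the net flows. After doing this for all such~$i$, the space~$\Xi$ is mapped onto the circulation space of the new graph, and each~$z_j$ is zero or, up to sign, the flow on one arc. Circulation spaces are closed under forgetting, duplicating, and negating coordinates and under adding zero coordinates: contract, subdivide, or reverse an arc, or add a pendant arc. So~$W_Z$ is a circulation space.

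In case~(b), we replace each arc~$t$ by a directed path that has one arc for each pair $(i,t)$. If there is no such pair, we contract~$t$. Then~$\Xi$ is the tension space of the new graph. Since the nodes~$\nu_i$ are distinct, we can order the paths such that, whenever $|T_i'| = 3$, the three arcs $(i,t)$ are incident to~$\nu_i$. The signs~$\sigma$ orient these arcs all towards~$\nu_i$ or all away from it. So the value $\pi(\nu_i)$ cancels in~\eqref{eq:difference}. Every~$z_j$ is therefore a difference of two values of~$\pi$, and~$W_Z$ is a tension space.

In case~(c), $\dim W_Z \leq \dim \Xi \leq \dim \ker M_C \leq 5$.
\end{proof}

\section{Analysis}
\label{sec:analysis}

We begin with Theorem~\ref{thm:game}. Consider a game $(W,e)$ and a star for~$W$. As long as $\supp(w) - e$ is dependent for the witness~$w$, we can add a multiple of a dependency to~$w$ and obtain a witness with smaller support. So we may assume that $\supp(w)$ is a minimal dependent set. Then $w \in \SET{0,1}^E$.

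Let $Y_1, \ldots, Y_K$ be disjoint subsets of $E-e$, each of which is a block or the complement of a block. Let $R = E \setminus (Y_1 \cup \ldots \cup Y_K)$ and $u_i = \sum_{j \in Y_i} w_j M_j$. \emph{Splitting off} these sets produces the following games, each played on the kernel of the listed columns.
\begin{itemize}
\item The \emph{outer game} has the columns~$M_j$ for $j \in R$ and, for each~$i$, the column~$u_i$ with a new index~$p_i$. Its distinguished coordinate is~$e$.
\item The $i^\text{th}$ \emph{inner game} has the columns~$M_j$ for $j \in Y_i$ and the column~$-u_i$, whose index is the distinguished coordinate.
\end{itemize}
In each case a witness is given by~$w$ on the old coordinates and by~$1$ on the new ones. The next lemma shows that the spaces are regular.

\begin{lemma}
\label{lemma:split}
Each~$u_i$ is zero or equals $\pm M_t$ for some~$t$ in the attachment of the block that defines~$Y_i$. If all~$Y_i$ are blocks, then replacing each~$Y_i$ by $\SET{p_i}$ gives a star for the outer game. If~$Y_i$ is the complement of a block~$X$, then replacing~$X$ by the distinguished coordinate gives a star for the $i^\text{th}$ inner game.
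\end{lemma}

\begin{proof}
Let~$T$ be the attachment in question and suppose $u_i \neq 0$. By~\eqref{eq:interface} and $M_E w = 0$ we have $u_i \in \spn(T)$. The sets $\supp(w) \cap Y_i$ and $\supp(w) \setminus Y_i$ are non-empty and partition a minimal dependent set. So both are independent, and their spans meet exactly in the line~$\RR u_i$. Since $\dim \spn(T) \leq 2$, one of the two sets, say~$Y$, satisfies $\spn(Y) \cap \spn(T) = \RR u_i$. By Claim~\ref{star:modular} of Lemma~\ref{lemma:star}, this line contains a column~$M_t$ with $t \in T$. Both~$M_t$ and~$u_i$ have coefficients in $\SET{0, \pm 1}$ with respect to~$Y$. Hence $u_i = \pm M_t$.

In both remaining claims, blocks~$X$ are replaced by the single columns $\sum_{j \in X} w_j M_j$. We give such a column the attachment~$\SET{t}$, or~$\emptyset$ if it is zero. A kernel vector of the new matrix yields a vector of~$W$ when its entry~$\gamma$ at such a column is replaced by $\gamma w_X$. So~\eqref{eq:interface} remains true. Conditions~(a), (b), and~(c) are preserved when attachments shrink in this way.
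\end{proof}

\begin{lemma}
\label{lemma:combine}
Assume that $K = 1$, or that $\SET{e}, Y_1, \ldots, Y_K$ are blocks. If the outer game can be ended within~$\tau_0$ turns and the $i^\text{th}$ inner game within~$\tau_i$ turns, each from any starting position, then $(W,e)$ can be ended within
\[
  6 (2K+1)^2 (\tau_0 + \tau_1 + \ldots + \tau_K)
\]
turns from any starting position.
\end{lemma}

\begin{proof}
We may assume $M_e \neq 0$, since otherwise $g(D)$ is a unit vector and the game ends at once. Let~$D$ be the starting position. The set $E \setminus (D+e)$ is independent. We extend its part in~$Y_i$ to a maximal independent subset of~$Y_i$, and its part in~$R$ to a maximal independent subset of $(R-e) \cup \SET{p_1, \ldots, p_K}$. The complements of these subsets are positions $D_i \subseteq D$ of the inner games and a position~$D_0$ of the outer game with $D_0 \cap R \subseteq D$. We start the $K+1$ games there and play each of them once. Their current positions are denoted by $D_0, \ldots, D_K$ and the corresponding vectors by $g^0, \ldots, g^K$.

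\emph{Proposals.} As long as $g^0_{p_i} < 0$ for some~$i$, we name~$p_i$ in the outer game and let its strategy respond. When this is no longer possible, we form the \emph{proposal} $(Z,f)$ given by
\[
  Z = (D_0 \cap R) \cup D_1 \cup \ldots \cup D_K, \qquad
  f_R = g^0_R, \qquad
  f_{Y_i} = g^0_{p_i} \cdot g^i_{Y_i}.
\]
Since $\sum_{j \in Y_i} g^i_j M_j = u_i$, we have $f \in W$. Moreover, $f_Z = 0$ and $f_e = 1$. Suppose $f_j < 0$. If $j \in R$, then $g^0_j < 0$. If $j \in Y_i$, then $g^i_j < 0$ because $g^0_{p_i} \geq 0$. So~$j$ may be named in the game to which it belongs. To \emph{reject the proposal at~$j$} means to do this, to let the strategy of that game respond, and to form the next proposal $(Z',f')$. Then $Z' \subseteq Z+j$. Each rejection uses up a turn that is not the last one of its game. So there are at most $\tau_0 + \ldots + \tau_K$ proposals.

For every proposal, $W_Z$ is basic and has dimension at most $2K+1$. To see this, note that the sets $Y_i \setminus Z$ and $R \setminus (Z+e)$ are independent. A vector $z \in W_Z$ is therefore determined by~$z_e$ and the~$K$ vectors $\sum_{j \in Y_i} z_j M_j$. By~\eqref{eq:interface}, each of these lies in a fixed space of dimension at most two. This bounds the dimension and settles the case $K=1$. In the other case, $X \setminus Z$ is independent for every block~$X$, and Claim~\ref{star:basic} of Lemma~\ref{lemma:star} applies.

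\emph{Simulation.} We play $(W,e)$ such that the current position~$D$ contains the set~$Z$ of the current proposal $(Z,f)$. This holds at the start. If $f_j < 0$ for some $j \in D$, we reject the proposal at~$j$. This takes no turn of $(W,e)$, and $Z' \subseteq D$.

Otherwise $f_D \geq 0$. Then $(W[Z,f], e)$ is a game whose witness is the projection of~$f$. The set $D \setminus Z$ is a position of this game, and its vector is the projection of $g(D)$. We follow the strategy of Lemma~\ref{lemma:basic} for this game, keeping~$Z$ in our position, as long as the opponent names coordinates~$j$ with $f_j \geq 0$. Within $6(2K+1)^2$ turns, either $(W,e)$ ends or the opponent names a coordinate~$j$ with $f_j < 0$. In the latter case we reject the proposal at~$j$ and obtain $(Z',f')$ with $Z' \subseteq D+j$, where~$D$ is the position at that moment. The set $D+j$ is a coordinate basis of~$W$ because $g(D)_j \neq 0$. So the coordinates in~$Z'$ are linearly independent functionals on~$W$. The same is true of $Z'+e$, because $f'_{Z'} = 0$ and $f'_e = 1$. We extend $Z'+e$ by elements of $D+j$ to a coordinate basis $D'+e$ and move to~$D'$.

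Thus each proposal accounts for at most $6(2K+1)^2$ turns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
We use induction on~$s$. For $s = 1$ the vector $g(D)$ is the witness or a unit vector, so there is one turn. For $2 \leq s \leq 4$ the space is basic, and Lemma~\ref{lemma:basic} gives at most~$150$ turns. Now let $s \geq 5$.

Let~$q$ run through the sequence $2, 4, 16, \ldots$ of repeated squares, up to its first member that is at least~$s$. We prove the following statement by downward induction on~$q$.
\begin{itemize}
\item[$(\ast)$] Suppose that a game of size at most~$s$ has a star in which the distinguished coordinate forms a block and every block has at most $\max \SET{1, s/q}$ elements. Then the game can be ended within $s^{22}/q^9$ turns.
\end{itemize}

For the last member we have $s \leq q < s^2$, and all blocks are singletons. As before we may assume that the distinguished column is non-zero. The set~$Z$ of zero columns is contained in every position, so the game is in effect played on~$W_Z$. This space is basic by Lemma~\ref{lemma:star}. Hence $6(s+1)^2 \leq s^4 \leq s^{22}/q^9$ turns suffice.

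For $q < s$ we split off all blocks with more than $\max \SET{1, s/q^2}$ elements. Their number~$K$ is less than~$q^2$. By Lemma~\ref{lemma:split} and~$(\ast)$ for~$q^2$, the outer game needs at most $s^{22}/q^{18}$ turns. The sizes of the inner games are at most $s/q$ and sum to at most~$s$. By induction on~$s$, they need at most $s \cdot (s/q)^{21}$ turns in total. Lemma~\ref{lemma:combine} bounds the number of turns by
\[
  24 q^4 \left( \frac{s^{22}}{q^{18}} + \frac{s^{22}}{q^{21}} \right)
  \leq \frac{27 s^{22}}{q^{14}}
  \leq \frac{s^{22}}{q^9},
\]
which proves~$(\ast)$.

Now consider an arbitrary game $(W,e)$ of size~$s$. By Theorem~\ref{thm:star} it has a star in which every block contains at most $s/2$ elements other than~$e$. We split off the complement of the block that contains~$e$. The outer game has size at most $s/2 + 1 \leq 3s/4$. By Lemma~\ref{lemma:split}, the inner game satisfies the hypothesis of~$(\ast)$ for $q = 2$. Lemma~\ref{lemma:combine} with $K = 1$ bounds the number of turns by
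\[
  54 \left( (3/4)^{22} + 2^{-9} \right) s^{22} \leq s^{22}.
\]

It remains to bound the running time. The games created by splitting form a tree, and each of them is played once. The bound that we proved for a game in this tree is at least twice the sum of the bounds for its children. So the bounds of all these games sum to at most $2s^{22}$. This limits the total number of games, of turns, and of proposals. Each game needs at most one application of Theorem~\ref{thm:star}. Each turn and each proposal needs only linear algebra and the explicit graph constructions of Section~\ref{sec:basic}.
\end{proof}

We now turn to Algorithm~\ref{alg:main}, so that $W = \SET{ -Ay \WHERE y \in \RR^n }$ again. In the next three lemmas, statements about the final basis apply if no unbounded edge is met. Statements about the direction~$y$ of a pivot apply to an unbounded edge as well.

\begin{lemma}
\label{lemma:push}
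For $F \subseteq B$, the procedure $\Push(e,F)$ performs at most $(mn+1) m^{22}$ pivots. Each of them keeps~$F$ in the basis and satisfies $a_e^\T y = -1$. At the end, $\lambda_j^B(-a_e) \geq 0$ for all $j \notin F$.
\end{lemma}

\begin{proof}
The second statement was observed in Section~\ref{sec:algo}. If $\lambda_j^B(-a_e) < 0$ for some $j \notin F$, then the vector of slack changes for releasing~$j$ satisfies the loop condition. This proves the third statement. By Theorem~\ref{thm:game} it remains to show that at most~$mn$ stages are completed.

Call $\ell = \|w\|_1$ the \emph{value} of a stage. Every vector of a regular space is a non-negative combination of vectors of the space that have entries in $\SET{0, \pm 1}$ and agree with it in sign wherever they are non-zero (this is the conformal decomposition into vectors of minimal support). So the minimum is attained at such a vector, and $\ell \in [m]$.

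Consider the first stage with value~$\ell$. By linear programming duality there is a vector $\eta \in \RR^m$ with
\[
  \eta^\T z = \ell \ \text{ for all $z \in W_F$ with $z_e = 1$}, \qquad
  \eta_j \leq 1 \ \text{ for all $j$}, \qquad
  \eta_j \geq -1 \ \text{ for $j \notin B$}.
\]
Consider any stage whose initial basis~$B$ contains all~$j$ with $\eta_j < -1$. Its vector~$w$ satisfies $|w_j| \geq \eta_j w_j$ for all~$j$, so its value is at least~$\ell$. If the value equals~$\ell$, then $w_j > 0$ implies $\eta_j = 1$, and $w_j < 0$ implies $\eta_j = -1$. In this case every $j \in B$ with $\eta_j \leq -1$ lies in~$Z$ and stays in the basis. Furthermore, the stage ends when a constraint $i \notin B$ with $\eta_i = -1$ enters.

It follows that the values never decrease, and that the number of constraints in the basis with $\eta_j \leq -1$ grows in every completed stage of value~$\ell$. So there are at most~$n$ such stages for each~$\ell$.
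\end{proof}

Since~$-h$ is a sum of~$n$ rows of~$A$, the multipliers of~$h$ with respect to any basis are integers of absolute value at most~$n$.

\begin{lemma}
\label{lemma:improve}
For $F \subseteq B$, the procedure $\Improve(h,F)$ calls \Push{} at most~$n^2$ times. Each pivot keeps~$F$ in the basis and satisfies $h^\T y \geq 1$. At the end, $\lambda_j^B(h) \geq 0$ for all $j \notin F$.
\end{lemma}

\begin{proof}
There are at most~$n$ iterations, and $k \leq n$ in each. We show that between iterations $F \subseteq G \subseteq B$ holds and the multipliers of~$h$ are non-negative outside~$G$. This is true for $G = B$.

Consider the iteration that removes~$e$ from~$G$, and let $h_l = h + l a_e$. At its start the multipliers of~$h_k$ are non-negative outside the new set~$G$. Suppose that this holds for~$h_l$ with $l \geq 1$. The next call of \Push{} keeps all constraints with a non-zero multiplier for~$h_l$ in the basis. So these multipliers do not change, and each pivot has $h_l^\T y = 0$ and thus $h^\T y = l$. After the call,
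\[
  \lambda_j^B(h_{l-1}) = \lambda_j^B(h_l) + \lambda_j^B(-a_e) \geq 0 \qquad \text{for all $j \notin G$.}
\]
Indeed, if the first summand is positive, then it is at least~$1$, while the second is at least~$-1$. If the first summand is zero, then the second is non-negative by Lemma~\ref{lemma:push}. Since $h_0 = h$, the invariant is restored.
\end{proof}

We call a constraint~$j$ \emph{large} in a phase if $\lambda_j^B(c) \geq 2n\Delta$ at the start of the phase.

\begin{lemma}
\label{lemma:phase}
A phase calls \Improve{} at most~$6n^4$ times, and each of its pivots satisfies $c^\T y > 0$. If there is a next phase, then its parameter~$\Delta'$ is at most $\Delta/2$, and every large constraint is large again.
\end{lemma}

\begin{proof}
At the start of the phase, the multipliers of~$c_0$ on~$B$ are $\lambda_j - \rho_j + \Delta$. They are non-negative because $\lambda_j \geq -\Delta$ and $\Delta \in \e\ZZ$. A call of \Improve{} keeps all constraints with a non-zero multiplier for~$c_\theta$ in the basis and so does not change these multipliers. By Lemma~\ref{lemma:improve}, after the call no vanishing multiplier decreases with~$\theta$. Hence~$\theta$ strictly increases after each call, and~$B$ is always optimal for~$c_\theta$.

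During the phase, each multiplier $\lambda_j^B(c_\theta)$ is thus a continuous piecewise linear function of~$\theta$ whose slopes are integers in $[-n,n]$. For a large constraint it starts at a value of at least $(2n+1)\Delta$ and therefore remains at least $(n+1)\Delta$. So the large constraints stay in the basis. Apart from multiples of their rows, $c_0$ is a combination of rows with coefficients in~$\e\ZZ$. Hence $\lambda_j^B(c_0) \in \e\ZZ$ for all other constraints~$j$ and all bases~$B$ of the phase. It follows that \Improve{} is called only at values $\theta = \e p/q$ with integers $q \in [n]$ and $0 \leq p < 6n^2 q$. There are at most $6n^4$ such values.

Every pivot has $c_\theta^\T y = 0$, $h^\T y \geq 1$, and $|r^\T y| \leq n\e$. Therefore
\[
  c^\T y = r^\T y + (\Delta - \theta) h^\T y \geq -n\e + 2n\e > 0.
\]
At the end of the phase we have $c = c_\theta + r + 2n\e h$. So the multipliers of~$c$ and~$c_\theta$ differ by at most $n\e + 2n^2\e \leq \Delta/2$. This gives $\Delta' \leq \Delta/2$, and every large constraint has a multiplier of at least $n\Delta \geq 2n\Delta'$ for~$c$.
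\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lemma:phase}, every pivot of Algorithm~\ref{alg:main} is a pivot of the simplex method for~$c$. The algorithm stops only at an optimal basis or at an improving unbounded edge.

To count the phases, consider one with initial basis~$B$ and parameter~$\Delta$. Let~$y$ be the direction for releasing a constraint with multiplier~$-\Delta$. Then $c^\T y = \Delta$ and $a_j^\T y \leq 0$ for all $j \in B$. Suppose that $\lceil \log_2 (2n^2) \rceil$ phases later a phase starts with basis~$B'$ and parameter~$\Delta'$. Then $\Delta' \leq \Delta/(2n^2)$. In the sum
\[
  \Delta = \sum_{j \in B'} \lambda_j^{B'}(c) \cdot a_j^\T y
\]
some term is at least $\Delta/n$. A term with $a_j^\T y \leq 0$ is at most $\Delta' < \Delta/n$. So there is a constraint~$j$ with $a_j^\T y = 1$ and $\lambda_j^{B'}(c) \geq \Delta/n \geq 2n\Delta'$. It is large in the later phase. It was not large in the earlier one, because $j \notin B$. Large constraints stay large, and there are at most~$n$ of them. Hence there are $O(n \log (2n))$ phases. By Lemmas~\ref{lemma:push}, \ref{lemma:improve}, and~\ref{lemma:phase}, the number of pivots is at most
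\[
  O(n \log (2n)) \cdot 6n^4 \cdot n^2 \cdot (mn+1) m^{22} = O(m^{23} n^8 \log (2n)).
\]

The linear programs in \Push{} have data in $\SET{0, \pm 1}$ and are solved in time polynomial in~$m$. The games take polynomial time by Theorem~\ref{thm:game}. Only multipliers in $[-\Delta, 2n\Delta)$ are rounded, so each~$\rho_j$ is found with $O(n^3)$ additions and comparisons. All multipliers of~$c$ are signed sums of entries of~$c$, and the numbers of a phase are formed from them with rational coefficients of polynomial encoding length. Thus the number of arithmetic operations is polynomial in~$m$, and for rational input all numbers have polynomial encoding length.
\end{proof}

\section{Some Matroid Theory}
\label{sec:matroid}

The following theorem is a variant of the star decomposition of Aprile and Fiorini~\cite{AF22}, from which we also take the idea of attaching blocks only at nodes of degree three in case~(b). We need it without connectivity assumptions and in algorithmic form, so we include a proof.

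\begin{theorem}
\label{thm:star}
Let $W \subseteq \RR^E$ be a regular space, let $e \in E$, and let $s = |E|-1 \geq 2$. One can compute in polynomial time a star for~$W$ in which every block contains at most $s/2$ elements other than~$e$.
\end{theorem}

We call a family of vectors over~$\FF_2$ \emph{regular} if its matroid is represented by a totally unimodular matrix. Subfamilies of a regular family are regular, and zero vectors and repetitions do not matter. Let~$C$ be a set of distinct non-zero vectors over~$\FF_2$. A \emph{separation of order} $k \in \SET{0,1,2}$ is a partition $(U,V)$ of~$C$ with $\dim (\spn(U) \cap \spn(V)) = k$ and $|U|, |V| \geq 2^k$. Its \emph{boundary} is the set of the $2^k - 1$ non-zero vectors in $\spn(U) \cap \spn(V)$. We use the following known results. Textbook treatments are in~\cite{Oxley11} and~\cite[Chapters~19--21]{Schrijver86}.

\begin{enumerate}
\item[(M1)] If~$C$ is regular and has no separation, then its matroid is graphic, cographic, or~$R_{10}$. This is Seymour's theorem~\cite{Seymour80}. The matroid~$R_{10}$ has ten elements, rank five, and no triangle.

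\item[(M2)] If~$C$ is regular and $(U,V)$ is a separation of smallest order with boundary~$T$, then $U \cup T$ and $V \cup T$ are regular. This holds because the parts of a $1$-sum, of a connected $2$-sum, and of a $3$-connected $3$-sum are isomorphic to minors of the sum~\cite{Seymour80}.

\item[(M3)] Suppose that the spans of two regular families meet in a space of dimension at most two whose non-zero vectors belong to both families. Then the union of the families, which is their generalized parallel connection, is regular~\cite{Brylawski75}.

\item[(M4)] A totally unimodular matrix with the same matroid as a given regular family can be computed in polynomial time. The kernels of two totally unimodular matrices with the same matroid differ only by sign changes of coordinates, which can also be computed in polynomial time.

\item[(M5)] In polynomial time one can find a separation of smallest order or decide that there is none (by matroid intersection). One can also recognize graphic and cographic binary matroids and construct their graphs in polynomial time.
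\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
We reduce a totally unimodular matrix with kernel~$W$ modulo~$2$ and regard~$E$ as a regular family over~$\FF_2$. The \emph{weight} of a subset of~$E$ is the number of its elements other than~$e$. We maintain a set~$C$ of distinct non-zero vectors, a partition of~$E$ into blocks~$X_i$ of weight at most $s/2$, and sets $T_i \subseteq C$, each of which consists of the non-zero vectors of a space of dimension at most two. Two invariants will hold.
\begin{enumerate}
\item[(I1)] The family $E \cup C$ is regular.
\item[(I2)] If $v_i \in \spn(X_i \cup T_i)$ for all~$i$ and $\sum_i v_i \in \spn(C)$, then $v_i \in \spn(T_i)$ for all~$i$.
\end{enumerate}
Initially~$C$ is the set of non-zero vectors that occur in~$E$. Each element of~$E$ forms a block, which is attached to its own vector, or to~$\emptyset$ if this vector is zero.

\emph{Shrinking the core.} Suppose that~$C$ has a separation. Choose one of smallest order, say $(U,V)$ with boundary~$T$. By~(M2) and~(M3), $C \cup T$ is regular. By~(I2), the span of $X_i \cup T_i$ meets the span of~$C$ and the other blocks exactly in $\spn(T_i)$. So we can add the regular families $X_i \cup T_i$ one at a time by~(M3), and $E \cup C \cup T$ is regular.

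Each~$T_i$ lies in $\spn(U)$ or in $\spn(V)$, because any two vectors of a triangle span the third. Hence $T_i \subseteq U \cup T$ or $T_i \subseteq V \cup T$. We assign each block to one side accordingly. By symmetry we may assume that the blocks assigned to~$U$ have total weight at most $s/2$. We merge them into one block~$X$ with attachment~$T$, omitting it if it is empty, and replace~$C$ by $V \cup T$. This preserves~(I1).

To verify~(I2), let $v \in \spn(X \cup T)$ and let $v_i \in \spn(X_i \cup T_i)$ for the blocks assigned to~$V$. Suppose that $v + \sum_i v_i \in \spn(V)$. Write~$v$ as a sum of a vector in $\sp(T)$ and one vector for each merged block, and apply the old invariant~(I2). It gives $v_i \in \spn(T_i) \subseteq \spn(V)$ and $v \in \spn(U)$. Hence $v \in \spn(U) \cap \spn(V) = \spn(T)$.

The core has become smaller, since $|T| < |U|$. After at most~$|E|$ such steps it has no separation, and~(M1) applies.

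\emph{Triangles of a cographic core.} Suppose that the matroid of~$C$ is cographic but not graphic. It is $3$-connected, so it is the dual of the cycle matroid of a simple $3$-connected non-planar graph. A triangle of~$C$ is a cut of three edges. We claim that one side of this cut is a single node.

All degrees are at least three. So a side with $a \geq 2$ nodes contains at least $(3a-3)/2$ edges, which in a simple graph forces $a \geq 3$ and at least three edges. Suppose that this is the case for both sides. The set~$U$ of edges inside one side shares at most three nodes with the remaining edges. Hence $\operatorname{rank}(U) + \operatorname{rank}(C \setminus U) - \operatorname{rank}(C) \leq 2$ in the cycle matroid, and this quantity is the same in the dual matroid. As $|C \setminus U| \geq 6$ and there is no separation, $|U| = 3$. So both sides are cycles of length three, and the graph is the triangular prism. This graph is planar, a contradiction.

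\emph{Making the attachments distinct.} Suppose first that, for some non-empty set~$T$, the blocks with attachment~$T$ have total weight more than $s/2$. Then we merge all other blocks into one block with attachment~$T$ and replace~$C$ by~$T$. Invariant~(I2) is preserved: the old invariant places the vectors of the unmerged blocks in $\spn(T)$, and then the remaining vector lies there as well. The core is now a single element or a triangle, hence graphic.

Otherwise we merge, for each non-empty~$T$, all blocks with attachment~$T$. This preserves the weight bound and both invariants, and afterwards the non-empty attachments are pairwise distinct. If the core is cographic but not graphic, then the attachments of size three belong to distinct nodes of degree three. If it is~$R_{10}$, then the attachments have at most one element and are pairwise disjoint.

\emph{Returning to the reals.} By~(I1) and~(M4) we can compute a totally unimodular matrix~$M$ that has the same matroid as the disjoint union of~$E$ and~$C$. After changing the signs of some columns, $\ker M_E = W$. Invariant~(I2) says that the natural surjection from the direct sum of the spaces $\spn(X_i \cup T_i)/\spn(T_i)$ onto $\spn(E \cup C)/\spn(C)$ is injective. This is equivalent to
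\[
  \operatorname{rank}(E \cup C) - \operatorname{rank}(C)
  = \sum_i \big( \operatorname{rank}(X_i \cup T_i) - \operatorname{rank}(T_i) \big),
\]
which depends only on the matroid. So~(I2) also holds for the real columns of~$M$, and it implies~\eqref{eq:interface}.

By~(M4), if the core is graphic or cographic, then $\ker M_C$ is the circulation space or the tension space, respectively, of a suitable orientation of its graph. If the core is~$R_{10}$, then $\ker M_C$ has dimension five. Hence one of the conditions~(a), (b), and~(c) of Definition~\ref{def:star} holds. All steps take polynomial time by~(M4) and~(M5).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF22}
M.~Aprile and S.~Fiorini.
Regular matroids have polynomial extension complexity.
\emph{Math. Oper. Res.}, 47, 2022.

\bibitem{BDEHN14}
N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier.
On sub-determinants and the diameter of polyhedra.
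\emph{Discrete Comput. Geom.}, 52, 2014.

\bibitem{BGR15}
T.~Brunsch, A.~Gro{\ss}wendt, and H.~R\"oglin.
Solving totally unimodular LPs with the shadow vertex algorithm.
In \emph{Proc. STACS}, 2015. arXiv:1412.5381.

\bibitem{BR13}
T.~Brunsch and H.~R\"oglin.
Finding short paths on polytopes by the shadow vertex algorithm.
In \emph{Proc. ICALP}, 2013. arXiv:1304.7235.

\bibitem{Brylawski75}
T.~Brylawski.
Modular constructions for combinatorial geometries.
\emph{Trans. Amer. Math. Soc.}, 203, 1975.

\bibitem{DH16}
D.~Dadush and N.~H\"ahnle.
On the shadow simplex method for curved polyhedra.
\emph{Discrete Comput. Geom.}, 56, 2016. arXiv:1412.6705.

\bibitem{DHL15}
J.~A. De~Loera, R.~Hemmecke, and J.~Lee.
On augmentation algorithms for linear and integer-linear programming: From Edmonds--Karp to Bland and beyond.
\emph{SIAM J. Optim.}, 25, 2015.

\bibitem{DF94}
M.~Dyer and A.~Frieze.
Random walks, totally unimodular matrices, and a randomised dual simplex algorithm.
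\emph{Math. Program.}, 64, 1994.

\bibitem{EK72}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
\emph{J. ACM}, 19, 1972.

\bibitem{EV17}
F.~Eisenbrand and S.~Vempala.
Geometric random edge.
\emph{Math. Program.}, 164, 2017.

\bibitem{GH90}
D.~Goldfarb and J.~Hao.
A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time.
\emph{Math. Program.}, 47, 1990.

\bibitem{GTV21}
R.~Gurjar, T.~Thierauf, and N.~K. Vishnoi.
Isolating a vertex via lattices: Polytopes with totally unimodular faces.
\emph{SIAM J. Comput.}, 50, 2021.

\bibitem{KM13}
T.~Kitahara and S.~Mizuno.
A bound for the number of different basic solutions generated by the simplex method.
\emph{Math. Program.}, 137, 2013.

\bibitem{KS24}
K.~Kukharenko and L.~Sanit\`a.
On the number of degenerate simplex pivots.
In \emph{Proc. IPCO}, 2024.

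\bibitem{MSD15}
S.~Mizuno, N.~Sukegawa, and A.~Deza.
A primal-simplex based Tardos' algorithm.
\emph{Oper. Res. Lett.}, 43, 2015.

\bibitem{Orlin97}
J.~B. Orlin.
A polynomial time primal network simplex algorithm for minimum cost flows.
\emph{Math. Program.}, 78, 1997.

\bibitem{OPT93}
J.~B. Orlin, S.~A. Plotkin, and \'E.~Tardos.
Polynomial dual network simplex algorithms.
\emph{Math. Program.}, 60, 1993.

\bibitem{Oxley11}
J.~Oxley.
\emph{Matroid Theory}.
Oxford University Press, second edition, 2011.

\bibitem{Sanita26}
L.~Sanit\`a.
Polynomial sequences of Simplex pivots on 0/1-polytopes.
arXiv:2611.26830, 2026.

\bibitem{Schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Seymour80}
P.~D. Seymour.
Decomposition of regular matroids.
\emph{J. Combin. Theory Ser. B}, 28, 1980.

\bibitem{Tardos86}
\'E.~Tardos.
A strongly polynomial algorithm to solve combinatorial linear programs.
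\emph{Oper. Res.}, 34, 1986.

\bibitem{Tarjan91}
R.~E. Tarjan.
Efficiency of the primal network simplex algorithm for the minimum-cost circulation problem.
\emph{Math. Oper. Res.}, 16, 1991.

\end{thebibliography}

\end{document}
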